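# Ignoring Is Not Enough: The Exact Limit of Reweighting-Minimization and the Power of Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with gross label noise, for an arbitrary bounded model class and an arbitrary covariate distribution, when the class is available only through a fitting subroutine. For every noise model we determine the exact limiting error that can be guaranteed. If the subroutine minimizes convex losses with nonnegative weights, the limit is the largest variance of a signal whose conditional mean, given the noisy label, is constant. Polynomially many calls approach this limit, and $e^{o(n)}$ calls on $n$ samples cannot pass it.

With Gaussian noise of size $\sigma$, a fraction $\eta$ of outliers and predictions in $[-R,R]$, the limit is of order $\eta^2\sigma R$, while the statistical optimum is $\eta^2\sigma^2$. Hence no rule for down-weighting points removes the dependence on $R$. We then show that least squares with *negative* weights does remove it, for every class with vanishing Rademacher complexity and every $\eta<1/2$.

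## 1. Introduction

Our subject is how much robustness can be obtained by refitting. A standard response to gross noise is to fit a model, lower the weights of the points it fits badly, and fit again. Iteratively reweighted least squares works this way. So do the concentration steps for Least Trimmed Squares (Rousseeuw and Van Driessen, 2000) and the Reweighting-Minimization (RM) algorithm of Vainsencher, Mannor and Xu (2017). The attraction is generality, since the model class enters only through a subroutine that minimizes a weighted loss.

Vainsencher et al. showed that their objective concentrates at a sample size that is only logarithmic in the largest loss. They also gave conditions for linear convergence to a local optimum. They left two extensions open: tightening the rejection threshold over time, and choosing weights by quantities other than the loss. Behind both lies one question. *Does any way of choosing the weights learn every class as accurately as is statistically possible?*

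We answer this question for regression with noisy labels, with no assumption on the covariates. The closest earlier results are those of Chen, Koehler, Moitra and Yau (2021). They reached essentially optimal accuracy for linear and kernel models, and showed that minimizing a single convex loss does not. Our results cover general classes and arbitrary adaptive sequences of fits.

**An exact limit:** Let $U$ be a random true value and $Y$ its noisy label. Let $V_1$ be the largest variance of $U$ for which the noise model allows $\mathbb E[U\mid Y]$ to be constant. We prove that $V_1$ is exactly the limiting squared error attainable by convex refitting (Theorem 6). The lower bound allows the learner to change the weights, the labels and the convex loss itself in every round.

**Ignoring is not enough:** For Gaussian noise with outliers, $V_1$ is of order $\eta^2\sigma R$. Apart from the factor $\eta^2$, this is the geometric mean of the typical loss $\sigma^2$ and the large loss $R^2$. It exceeds the statistical optimum by the unbounded factor $R/\sigma$. Over convex classes one Huber fit already attains this order, so further rounds of reweighting gain at most a constant factor in the worst case.

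**Negative weights are enough:** If the least squares subroutine accepts weights of both signs, the exact limit becomes $V_2$, for which $\mathbb E[U^2\mid Y]$ must be constant too. Under gross noise $V_2$ matches the statistical optimum up to a constant factor, for Gaussian, sub-Gaussian and heavy-tailed clean noise. An explicit algorithm attains this order for every class, with a finite-sample guarantee (Theorem 9).

Section 2 gives the formulation and the algorithm. Section 3 states the exact limits, and Section 4 evaluates them under gross noise. Section 5 compares with earlier work and Section 6 concludes. The proofs are in the appendices.

### TECHNICAL PRELUDE

Covariates are drawn from a distribution $\mathcal D$ on a set $\mathcal X$. Models form a class $F$ of functions $\mathcal X\to[-R,R]$ that contains the target $f^*$. Where $R$ is not displayed, we have rescaled so that $R=1$. With independent uniform signs $\epsilon_i$, we write

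$$\operatorname{err}(f)=\mathbb E_{x\sim\mathcal D}\,(f(x)-f^*(x))^2,\qquad \operatorname{Rad}_n(F)=\mathbb E\sup_{f\in F}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$

Let $\phi_1(u)=u$ and $\phi_2(u)=(u,u^2)$, and let $M_k$ be the convex hull of $\phi_k([-1,1])$. Thus $M_1=[-1,1]$ and $M_2=\{\mu:\mu_1^2\le\mu_2\le1\}$. Both have diameter less than 3. We drop the index of $\phi$ when it is clear.

An *ensemble* is a convex combination $\mu(\cdot)$ of maps $\phi\circ f$ with $f\in F$. Its first coordinate is the mean prediction of a mixture of models. For $k=2$ it also records their variance.

We assume throughout that the minima requested from a subroutine are attained and that suprema are measurable. Unless stated otherwise, $C$ denotes an absolute constant.

## 2. Formulation

We first specify the noise, and then what a learner may do.

**Definition 1** *Let $\mathcal Y$ be a compact metric space, and give the set $\mathcal P(\mathcal Y)$ of laws on it the weak topology. A* noise model *is a nonempty closed set $\mathcal C\subset[-1,1]\times\mathcal P(\mathcal Y)$. An* instance *consists of $\mathcal X,\mathcal D,F$, a target $f^*\in F$, and laws $P_x$ with $(f^*(x),P_x)\in\mathcal C$ for all $x$. The sample consists of $n$ independent pairs with $x_i\sim\mathcal D$ and $y_i\sim P_{x_i}$.*

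Our main example is the *gross noise model*. Let $\mathcal N$ be a weakly compact family of laws on $\mathbb R$, and let $\mathcal Y=[-\infty,\infty]$. At true value $u$, the allowed laws are

$$P=(1-\eta)\operatorname{law}(u+\xi)+\eta Q,\qquad \operatorname{law}(\xi)\in\mathcal N,\quad Q\text{ arbitrary}.\tag{1}$$

Both the clean noise $\xi$ and the outlier law $Q$ may vary with $x$.

**Definition 2** *A subroutine receives finitely many points $x'_1,\dots,x'_q\in\mathcal X$ and an objective, and returns a minimizer in $F$.*

- *A* type 1 (convex) *subroutine minimizes $\mathcal L(f(x'_1),\dots,f(x'_q))$ for any given convex $\mathcal L:\mathbb R^q\to\mathbb R$.*
- *A* type 2 (signed) *subroutine minimizes $\sum_jw_j(f(x'_j)-\tilde y_j)^2$ for any given real $w_j$ and $\tilde y_j$.*

*A* learner *knows the noise model, sees the sample, and has no access to $F$ other than the subroutine. The rule for breaking ties is part of the instance.*

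A learner may know $\mathcal D$, evaluate the returned models anywhere, randomize, compute without limit, and output any function. Type 1 learners therefore include RM with any loss that is convex in the prediction, under any initialization, schedule or number of restarts.

The following two numbers describe the power of such learners. They depend only on the noise model.

**Definition 3** *For a law $\pi$ on $\mathcal C$, draw $(U,P)\sim\pi$ and then $Y\sim P$. For $k\in\{1,2\}$ let*

$$V_k=\max_\pi\big\{\operatorname{Var}(U):\ \mathbb E[\phi_k(U)\mid Y]\text{ is almost surely constant}\big\}.\tag{2}$$

The constraint says that $\mathbb E[a(Y)\phi(U)]=\mathbb E a(Y)\,\mathbb E\phi(U)$ for every continuous $a$. It is closed in $\pi$ and holds for point masses, so the maximum exists.

A *score* is a bounded function $\alpha:M_k\times\mathcal Y\to\mathbb R^k$. Given the current moments at a point and its label, a score proposes a direction in which to move. The next structural result says that some score points toward the truth on average, whenever the error exceeds $V_k$.

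**Proposition 4** *For every noise model and every $\varepsilon>0$ there is a score $\alpha$, Lipschitz in $\mu$ uniformly in $y$, such that for all $\mu\in M_k$ and $(u,P)\in\mathcal C$,*

$$\mathbb E_{Y\sim P}\langle\alpha(\mu,Y),\phi_k(u)-\mu\rangle\ \ge\ (u-\mu_1)^2-V_k-\varepsilon.\tag{3}$$

### 2.1. Implementation

Algorithm 1 turns a score into alternating reweighting (R) and minimization (M) steps. A score need not be the gradient of any objective. We therefore follow it with the online conditional gradient method of Hazan and Kale (2012).

**Algorithm 1** Reweighting-minimization driven by a score.

1. Input: the sample, a score $\alpha$ with $\|\alpha\|\le A$, and $T$. Set $\kappa=T^{-1/2}$ and $\lambda=3\kappa^{3/2}/A$.
2. Initialization: obtain any $f^0\in F$ and set $\mu^1=\phi\circ f^0$.
3. For $t=1,\dots,T-1$:
   - (a) R step: set $a^t_i=\alpha(\mu^t(x_i),y_i)$ and $c^t_i=\mu^1(x_i)-\mu^t(x_i)+\lambda\sum_{j\le t}a^j_i$.
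   - (b) M step: find $f^t\in F$ that maximizes $\frac1n\sum_i\langle c^t_i,\phi(f(x_i))\rangle$ to within $4\kappa$.
   - (c) Set $\mu^{t+1}=(1-\kappa)\mu^t+\kappa\,\phi\circ f^t$.
4. Output $\hat f=\frac1T\sum_{t\le T}\mu^t_1$.

The M step is one least squares fit, with weights $w_i=-c^t_{i,2}$ and labels $\tilde y_i=c^t_{i,1}/(2w_i)$. When $c^t_{i,2}$ is zero, or is absent because $k=1$, we use $w_i=\kappa$. This costs at most $\kappa$ in the objective. So for $k=1$ ordinary least squares with modified labels suffices, while for $k=2$ the weights may be negative.

The guarantee is stated for a lower bound $h$ on the progress made at one point. This form will also cover outliers chosen after seeing the whole sample.

**Proposition 5** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., with $\zeta_i$ determining $x_i$. Let $h(\mu,\zeta)$ be bounded and $L$-Lipschitz in $\mu$. Suppose that for all $\mu\in M_k$:*

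*(H1) $h(\mu,\zeta_i)\le\langle\alpha(\mu,y_i),\phi(f^*(x_i))-\mu\rangle$ for every $i$;*

*(H2) $\mathbb E[h(\mu,\zeta)\mid x]\ge(f^*(x)-\mu_1)^2-V$.*

*Then Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\hat f)\le V+9L\operatorname{Rad}_n(F)+10A\,T^{-1/4}.$$

This is a global guarantee. It requires neither convexity of $F$ nor a good initial model.

## 3. The limit of reweighting

Our first main result shows that (2) is the exact limit for both subroutines.

**Theorem 6** *Fix a noise model, $k\in\{1,2\}$ and $\varepsilon\in(0,1/2)$.*

*(a) There are a score and a constant $C_\varepsilon$, depending only on the noise model and $\varepsilon$, with the following property. On every instance, Algorithm 1 with $T$ calls of type $k$ satisfies*

$$\mathbb E\operatorname{err}(\hat f)\le V_k+\varepsilon+C_\varepsilon\big(\operatorname{Rad}_n(F)+T^{-1/4}\big).$$

*(b) There is a constant $C'$, depending only on the noise model, with the following property. For all $n,T\ge1$ and every learner making at most $T$ calls of type $k$, some instance has*

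$$\operatorname{Rad}_n(F)\le C'\sqrt{\frac{\log(T/\varepsilon)}{n}}\qquad\text{and}\qquad\mathbb E\operatorname{err}(\hat f)\ge V_k-\varepsilon.$$

*For $k=1$ the constant $C'$ is absolute and $F$ is convex.*

The classes in (b) have vanishing Rademacher complexity whenever $T=e^{o(n)}$.

The idea of (b) for $k=1$ is as follows. Draw the values of $f^*$ independently from an optimal law in (2). Then no function of the labels is correlated with $f^*$. Add to the class a small Euclidean ball of functions, which can memorize about $\log T$ points. For any convex objective the learner can write down, memorization helps at least as much as moving toward $f^*$, except with probability much smaller than $1/T$. So the subroutine never needs to reveal $f^*$.

### 3.1. Example

To see why $V_1$ is large under gross noise, start from two values $\pm b$ that half of the outliers suffice to confuse.

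**Proposition 7** *In the model (1), suppose that $0<b\le R$ and that there are $\xi,\xi'$ with laws in $\mathcal N$ such that $b+\xi$ and $-b+\xi'$ are within total variation distance $\eta/2$. Then*

$$V_1\ge\eta bR/4,\qquad V_2\ge b^2.$$

*Moreover, no estimator can guarantee expected error below $b^2$, even if it knows that $F$ consists of the two constants $\pm b$.*

For Gaussian noise we may take $b=\eta\sigma/2$, which gives $V_1\ge\eta^2\sigma R/8$.

The hard signal is almost always $\pm b$, and equals $R$ with probability of order $\eta b/R$. The remaining outliers are placed near $R$, at points where the signal is $-b$. A label near $R$ is then either a rare true spike or a much more common outlier on a slightly negative value. The two contributions cancel in the first moment. They do not cancel in the second moment, which a signed subroutine can detect.

## 4. Optimal accuracy under gross noise

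We now fix the model (1) with $0<\eta<1/2$, and write $\gamma=1-2\eta$.

**Definition 8** *For $\tau>0$, let $\psi(r)$ be $r/\tau$ clipped to $[-2,2]$. We call $\tau$ a* scale *for $\mathcal N$ if every $\xi$ with law in $\mathcal N$ satisfies*

$$\Pr(|\xi|>\tau)\le\gamma/4,\qquad|\mathbb E\psi(\xi)|\le\eta.$$

For symmetric noise the second condition is automatic, so no moments are needed.

We use two explicit scores, written for $R=1$. Put $m=\mu_1$. For $k=1$ we take Huber's score,

$$\alpha(\mu,y)=\frac{24}{\gamma}\,\psi(y-m).\tag{4}$$

For $k=2$, let $v=\mu_2-m^2$ be the variance of the ensemble and let $s=\max\{\tau,\sqrt v\}$. Let $\chi=1$ if $|y-m|>2s$, and $\chi=-1$ otherwise. We take

$$\alpha(\mu,y)=\Big(\frac{288}{\gamma^2}\,s\,\psi(y-m)-\frac{8m}{\gamma}\chi,\ \ \frac4\gamma\chi\Big).\tag{5}$$

With (5), a large residual pushes the weight of a point down and a small residual pushes it up, as in RM. There are two differences. The threshold at each point adapts to the disagreement of the ensemble there, and the weights do not stop at zero.

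Outliers are a minority everywhere. So a region in which most residuals are large is a region in which the ensemble is wrong. Zero weights would hide that region. Negative weights reward models that disagree with the ensemble there, and the reward grows quadratically with the disagreement.

**Theorem 9** *Let $\tau\le R$ be a scale for $\mathcal N$. For every class $F$ and distribution $\mathcal D$, Algorithm 1 with the signed score (5) satisfies*

$$\mathbb E\operatorname{err}(\hat f)\le\frac{C}{\gamma^4}\Big(\eta^2\tau^2+R\operatorname{Rad}_n(F)+R^2T^{-1/4}\Big).\tag{6}$$

*With the score (4) it satisfies*

$$\mathbb E\operatorname{err}(\hat f)\le\frac{C}{\gamma}\Big(\eta^2\tau R+R\operatorname{Rad}_n(F)+R^2T^{-1/4}\Big).\tag{7}$$

*Both bounds hold even if each point is marked independently with probability $\eta$, and an adversary who sees the whole sample then chooses the marked labels.*

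*If $F$ is convex, one minimization of the Huber loss with derivative $\psi$ satisfies (7) without its last term. Finally, $V_1\le C\eta^2\tau R/\gamma$ and $V_2\le C\eta^2\tau^2/\gamma^4$.*

Together with Proposition 7, this gives the order of both limits for the standard noise families.

**Corollary 10** *Let $\eta\le0.49$. Each family below has a scale $\tau$ of the stated order. For $R\ge\tau$, the limits are as follows, up to absolute constant factors.*

| Clean noise | $\tau$ | Convex refitting, $V_1$ | Signed weights, $V_2$ |
|---|---|---|---|
| $N(0,\sigma^2)$ | $\sigma$ | $\eta^2\sigma R$ | $\eta^2\sigma^2$ |
| mean zero, $\mathbb Ee^{\xi^2/\sigma^2}\le2$ | $\sigma\sqrt{\log(1/\eta)}$ | $\eta^2\sqrt{\log(1/\eta)}\,\sigma R$ | $\eta^2\log(1/\eta)\,\sigma^2$ |
| mean zero, $\mathbb E\lvert\xi\rvert^p\le\sigma^p$, $p>1$ | $\sigma\eta^{-1/p}$ | $\eta^{2-1/p}\sigma R$ | $\eta^{2-2/p}\sigma^2$ |

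*No estimator improves on the last column by more than a constant factor, whatever its access to $F$.*

Signed least squares is a nonconvex problem, and for some classes it is harder than ordinary least squares. In the following cases it, or a sufficient relaxation, is tractable.

**Corollary 11** *Under the assumptions of Theorem 9, let $f^*(x)=\langle\theta,x\rangle$. Polynomial-time algorithms attain the following expected errors for every $\mathcal D$.*

- *If $\|\theta\|\le R$ and $\|x\|\le1$ in a Hilbert space given by a kernel: $C\gamma^{-4}(\eta^2\tau^2+R^2/\sqrt n)$.*
- *If $\|\theta\|_1\le R$ and $\|x\|_\infty\le1$ in $\mathbb R^d$: $C\gamma^{-4}\big(\eta^2\tau^2+R^2\sqrt{\log(2d)/n}\big)$.*

## 5. Related work

The question comes from the framework of Vainsencher et al. (2017), and the contamination model goes back to Huber (1964). Our lower bound is consistent with the generalization theorem of Vainsencher et al. That theorem concerns the concentration of the reweighted objective, whereas we measure the distance to the target.

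Global guarantees for thresholding and reweighting are known for linear models under conditions on the design (Bhatia et al., 2015; Mukhoty et al., 2019; Suggala et al., 2019). Methods that filter gradients also tolerate corrupted covariates (Diakonikolas et al., 2019; Gao et al., 2025). They read the gradients and assume a bound on their covariance.

Chen et al. (2021) is the closest work. For linear and kernel regression with arbitrary covariates and contaminated labels, they obtain essentially optimal dependence on $\eta$ and the optimal breakdown point. They also prove a lower bound of order $\eta^3\sigma R$ for estimators that minimize one convex loss. Our lower bound has the sharp order $\eta^2\sigma R$ and applies, over general convex classes, to every adaptive sequence of convex fits. Our upper bound extends their conclusion to arbitrary classes, and the first part of Corollary 11 is a new route to their setting.

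Their algorithm uses nonnegative weights, but this does not contradict Theorem 6. Its reweighting step enforces a spectral constraint on the features, and checking that constraint is a signed quadratic optimization over the class. Theorem 6 shows that a general method must have some access to the class beyond convex fitting.

Diakonikolas, Park and Tzamos (2021) treat linear and ReLU regression with randomly located outliers and no clean noise. Klivans et al. (2026) give a robust learner for Boolean classes that uses an empirical risk minimization subroutine. Lower bounds against optimization subroutines appear in online learning in Hazan and Koren (2016).

Several of our ingredients have precedents.

- Hiding a signal by matching conditional moments is the basis of statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017) and of the generative exponent (Damian et al., 2024).
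- Label-dependent weights of both signs occur in spectral methods for phase retrieval (Mondelli and Montanari, 2019).
- A link between uncorrelated labels and convex losses underlies omniprediction (Gopalan et al., 2022).
- Combining a reweighted score with online learning is used for Massart noise by Chen et al. (2020).
- The role of a cube intersected with a ball in Lemma 13 follows Montgomery-Smith (1990).

To our knowledge, the exact characterization (2), the separation between the two subroutines, and the score (5) are new.

## 6. Conclusion

We determined the accuracy that refitting can guarantee for a general class. With convex losses, the limit is governed by the first conditional moment of the signal given its label. Under gross noise this leaves an error proportional to the range of the predictions. Signed least squares also detects the second conditional moment, and that is enough to reach the statistical optimum.

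The lower bound concerns learners that see the class only through a subroutine, and does not restrict methods designed for a particular class. The upper bounds assume a well-specified class and clean covariates. We have not optimized the dependence on $\gamma$ or the terms that vanish with $n$ and $T$. It would be interesting to know whether a logarithmic number of signed fits suffices.

## Appendix A. Proofs for Section 2

### A.1. Existence of scores

We use the minimax theorem of Sion (1958) in the following form. Let $G$ be real valued on a product of two convex subsets of topological vector spaces, and affine and continuous in each argument. If the first set is compact, then $\inf_a\max_\pi G(\pi,a)=\sup_\pi\inf_aG(\pi,a)$.

**Proof of Proposition 4** Fix $\mu\in M_k$. For a law $\pi$ on $\mathcal C$ and a continuous $a:\mathcal Y\to\mathbb R^k$, let

$$G(\pi,a)=\mathbb E\big[(U-\mu_1)^2-\langle a(Y),\phi(U)-\mu\rangle\big].$$

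The set $\mathcal C$ is compact, so the laws on it form a weakly compact convex set. The function $G$ is affine in each argument, weakly continuous in $\pi$, and continuous in $a$ for the supremum norm.

If $\mathbb E[\phi(U)\mid Y]=\mu$ almost surely, then $G(\pi,a)=\operatorname{Var}(U)\le V_k$ for all $a$. Otherwise the second term is nonzero for some continuous $a$, and scaling $a$ gives $\inf_aG=-\infty$. By the minimax theorem, some $a_\mu$ has $\max_\pi G(\pi,a_\mu)\le V_k+\varepsilon/2$. Taking point masses for $\pi$ gives (3) at $\mu$, with $a_\mu$ as the score and $\varepsilon/2$ in place of $\varepsilon$.

Since $a_\mu$ is bounded, the same function satisfies (3), with $\varepsilon$, at every $\mu'\in M_k$ in some open ball around $\mu$. Cover $M_k$ by finitely many such balls $B_j$, with corresponding functions $a_j$. Set

$$\alpha(\mu,y)=\frac{\sum_j\operatorname{dist}(\mu,\mathbb R^k\setminus B_j)\,a_j(y)}{\sum_j\operatorname{dist}(\mu,\mathbb R^k\setminus B_j)}.$$

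The denominator is bounded away from zero on $M_k$, so $\alpha$ is bounded and Lipschitz in $\mu$. Inequality (3) is preserved under convex combinations of scores. ■

### A.2. Analysis of the algorithm

On the sample, we identify an ensemble with its vector of values. We use the inner product $\langle a,b\rangle_n=\frac1n\sum_i\langle a_i,b_i\rangle$ and its norm. We define $a^T$ by the same formula as the other $a^t$. The next lemma is the argument of Hazan and Kale (2012), included for completeness.

**Lemma 12** *For every sample, $\frac1T\sum_{t\le T}\langle a^t,\phi\circ f^*-\mu^t\rangle_n\le10A\,T^{-1/4}$.*

**Proof** Let $K$ be the closure of the set of ensembles. Its diameter is at most 3. Let

$$\Phi_t(z)=\tfrac12\|z-\mu^1\|_n^2-\lambda\sum_{j\le t}\langle a^j,z\rangle_n,$$

let $z^t$ minimize $\Phi_t$ over $K$, and let $e_t=\Phi_t(\mu^t)-\Phi_t(z^t)$. Strong convexity gives $\|\mu^t-z^t\|_n^2\le2e_t$.

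*Step 1: $e_t\le36\kappa$.* We have $c^t=-\nabla\Phi_t(\mu^t)$. The M step and convexity give

$$\langle c^t,\phi\circ f^t-\mu^t\rangle_n\ge\langle c^t,z^t-\mu^t\rangle_n-4\kappa\ge e_t-4\kappa.$$

Expanding the quadratic $\Phi_t$, we get

$$\Phi_t(\mu^{t+1})-\Phi_t(z^t)\le(1-\kappa)e_t+9\kappa^2.$$

This also holds for $t=0$, with $e_0=0$ and $z^0=\mu^1$. Therefore

$$\begin{aligned}
e_t&=\Phi_{t-1}(\mu^t)-\Phi_{t-1}(z^t)-\lambda\langle a^t,\mu^t-z^t\rangle_n\\
&\le(1-\kappa)e_{t-1}+9\kappa^2+\lambda A\sqrt{2e_t}\\
&\le(1-\kappa)e_{t-1}+18\kappa^2+\kappa e_t/2.
\end{aligned}$$

The last line uses $\lambda A\sqrt{2e_t}\le\kappa e_t/2+\lambda^2A^2/\kappa$ and $\lambda^2A^2=9\kappa^3$. Induction gives $e_t\le36\kappa$. Hence $\|\mu^t-z^t\|_n\le\sqrt{72}\,T^{-1/4}$.

*Step 2: comparison with $z^*=\phi\circ f^*$.* Summing the inequalities $\Phi_t(z^t)\ge\Phi_{t-1}(z^{t-1})-\lambda\langle a^t,z^t\rangle_n$ gives

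$$\Phi_T(z^*)\ge\Phi_T(z^T)\ge-\lambda\sum_t\langle a^t,z^t\rangle_n.$$

Consequently

$$\frac1T\sum_t\langle a^t,z^*-z^t\rangle_n\le\frac{9}{2\lambda T}=\frac32A\,T^{-1/4}.$$

Combine this with Step 1 and $3/2+\sqrt{72}<10$. ■

We also use the vector contraction inequality of Maurer (2016). If the functions $h_i$ are $L$-Lipschitz on $\mathbb R^k$, then for any bounded set of vectors $(z_1,\dots,z_n)$ with $z_i\in\mathbb R^k$,

$$\mathbb E\sup_z\sum_i\epsilon_ih_i(z_i)\le\sqrt2L\,\mathbb E\sup_z\sum_{i,j}\epsilon_{ij}z_{ij}.$$

**Proof of Proposition 5** Let

$$S=\sup_\mu\Big\{\mathbb E_\zeta h(\mu(x),\zeta)-\frac1n\sum_ih(\mu(x_i),\zeta_i)\Big\},$$

where the supremum is over all ensembles. By (H2), the definition of $S$, and (H1),

$$\operatorname{err}(\mu^t_1)\le V+S+\langle a^t,\phi\circ f^*-\mu^t\rangle_n.\tag{8}$$

Extend $h$ to $\mathbb R^k$ with the same Lipschitz constant, and apply symmetrization and vector contraction. Taking convex hulls does not change Rademacher complexity, and $u\mapsto u^2$ is 2-Lipschitz on $[-1,1]$. Hence

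$$\mathbb ES\le2\sqrt2L\big(\operatorname{Rad}_n(F)+\operatorname{Rad}_n(\{f^2:f\in F\})\big)\le9L\operatorname{Rad}_n(F).$$

Average (8) over $t$, and use Lemma 12 and the convexity of $\operatorname{err}$. ■

## Appendix B. Proof of the limit of reweighting

For Theorem 6(a), take the score of Proposition 4 and set

$$\zeta=(x,y),\qquad h(\mu,\zeta)=\langle\alpha(\mu,y),\phi(f^*(x))-\mu\rangle.$$

This function is bounded and Lipschitz in $\mu$. Proposition 5 applies with $V=V_k+\varepsilon$, which proves (a). We turn to (b).

### B.1. A class that hides the target

Fix $\mu\in M_k$, a finite set $\mathcal X$ and $r>0$. In this appendix, norms and inner products on $(\mathbb R^k)^{\mathcal X}$ are Euclidean and are not normalized. Let

$$K_0=\{z\in(M_k-\mu)^{\mathcal X}:\|z\|\le r\}.$$

**Lemma 13** *Let $(Z_x)_{x\in\mathcal X}$ be independent, with mean zero and values in $M_k-\mu$. For every fixed vector $c$,*

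$$\Pr\Big(\langle c,Z\rangle>\max_{z\in K_0}\langle c,z\rangle\Big)\le e^{-r^2/5}.$$

**Proof** Let $z$ attain the maximum. The convex set $(M_k-\mu)^{\mathcal X}$ contains 0, so its relative interior meets the open ball of radius $r$. The normal cone of $K_0$ at $z$ is therefore the sum of the normal cones of the two sets (Rockafellar, 1970, Corollary 23.8.1).

Thus $c=c'+\rho z$, where $c'$ is normal to $(M_k-\mu)^{\mathcal X}$ at $z$, $\rho\ge0$, and $\rho=0$ unless $\|z\|=r$. It follows that

$$\langle c,Z-z\rangle\le\rho\,(\langle z,Z\rangle-\|z\|^2).$$

The right side can be positive only if $\|z\|=r$ and $\langle z,Z\rangle>r^2$. The variables $\langle z_x,Z_x\rangle$ are independent and centered, and lie in intervals of length at most $3\|z_x\|$. Hoeffding's inequality bounds the probability by $e^{-2r^2/9}\le e^{-r^2/5}$. ■

For $k=2$, the moments in $\mu+K_0$ must be realized by mixtures of actual functions.

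**Lemma 14** *Let $k=2$ and $\mu_1^2<\mu_2<1$. There is a constant $C_0$, depending only on $\mu$, for which the class*

$$F_0=\{f\in[-1,1]^{\mathcal X}:\ \|f-a\mathbf 1\|\le C_0r\text{ for some }a\in[-1,1]\}$$

*has the following property. For each $z\in K_0$ there is a random $f\in F_0$ with $\mathbb E\phi(f(x))=\mu+z_x$ for all $x$.*

**Proof** Let $m=\mu_1$ and $v=\mu_2-m^2$, so that $0<v<(1+m)(1-m)$. Choose $-1<a_0<m<a_1<1$ with $(m-a_0)(a_1-m)=v$. The variable $W\in\{a_0,a_1\}$ with mean $m$ has variance $v$.

Let $\mu'\in M_2$ have mean $m'$ and variance $v'$. For a sufficiently small $\delta>0$ and $\|\mu'-\mu\|\le\delta$, the variable

$$W'=m'+\sqrt{v'/v}\,(W-m)$$

lies in $[-1,1]$ and has moments $\mu'$. It depends smoothly on $\mu'$, so $|W'-W|\le C_0\|\mu'-\mu\|$ for a suitable $C_0$. If $\|\mu'-\mu\|>\delta$, take any $W'\in[-1,1]$ with moments $\mu'$. The same bound holds once $C_0\ge2/\delta$.

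Let $f(x)$ be the variable $W'$ for $\mu'=\mu+z_x$, using the same $W$ for all $x$. Then $\|f-W\mathbf 1\|\le C_0r$. ■

### B.2. Proof of Theorem 6(b)

Let $\pi$ attain (2), and let $\mu$ be the constant value of $\mathbb E[\phi(U)\mid Y]$. If $V_k=0$, any instance whose class is a single constant function will do. Assume $V_k>0$.

Let $\mathcal D$ be uniform on $\mathcal X=\{1,\dots,N\}$, where $N$ will be large. The sample points are distinct except with probability at most $n^2/N$. Clipping the learner's output to $[-1,1]$ can only help it, so we may assume that all errors are at most 4.

*Step 1: a boundary case.* Suppose that $k=2$ and $\mu_2=1$. Then $U\in\{-1,1\}$, so a constant conditional mean implies that $U$ and $Y$ are independent. Let $F$ consist of the two constants $\pm1$, so that $\operatorname{Rad}_n(F)\le n^{-1/2}$. Draw one value $U$, set $f^*\equiv U$, and draw the laws $P_x$ independently from $\pi(\cdot\mid U)$.

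On distinct sample points, the labels are independent of $U$. The subroutine does not depend on $U$ either. So the expected error is at least $(1-n^2/N)V_2$, which proves the claim for large $N$. We exclude this case from now on.

*Step 2: the instance.* Draw the pairs $(f^*(x),P_x)$ independently from $\pi$, for all $x\in\mathcal X$.

- For $k=1$, let $F_0=\mu\mathbf 1+K_0$ and $F=\operatorname{conv}(F_0\cup\{f^*\})$, and put $C_0=1$.
- For $k=2$, let $F_0$ be as in Lemma 14 and $F=F_0\cup\{f^*\}$.

Every member of $F_0$ is a constant in $[-1,1]$ plus a vector of norm at most $C_0r$. Writing $\mathbf e_x$ for the coordinate vectors, we have $\mathbb E\|\sum_i\epsilon_i\mathbf e_{x_i}\|\le\sqrt n$. The constants and the single function $f^*$ each contribute at most $n^{-1/2}$. Hence, for every draw,

$$\operatorname{Rad}_n(F)\le(2+C_0r)/\sqrt n.$$

Fix a subroutine for $F_0$. The subroutine for $F$ returns the same answer whenever that answer is also optimal over $F$. Otherwise it returns any minimizer.

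*Step 3: one query.* Put $Z_x=\phi(f^*(x))-\mu$. We claim that each query determines a vector $c$, not depending on $f^*$, such that the two subroutines agree whenever

$$\langle c,Z\rangle\le\max_{z\in K_0}\langle c,z\rangle.\tag{9}$$

For $k=1$, view the objective as a convex function $\mathcal L$ on $\mathbb R^{\mathcal X}$, and let $f_0$ be the answer over $F_0$. By first-order optimality, there is $-c\in\partial\mathcal L(f_0)$ such that $f_0$ maximizes $\langle c,\cdot\rangle$ over $F_0$. Under (9), $f_0$ maximizes it over $F$ as well. Then every $f\in F$ satisfies

$$\mathcal L(f)\ge\mathcal L(f_0)-\langle c,f-f_0\rangle\ge\mathcal L(f_0).$$

For $k=2$, the query asks to maximize $\sum_x\langle c_x,\phi(f(x))-\mu\rangle$ for some $c$. By Lemma 14, the maximum over $F_0$ is at least the right side of (9). The value at $f^*$ is the left side. This proves the claim.

*Step 4: all queries.* Run the learner on the same sample and with the same internal randomness, but with the subroutine for $F_0$. All queries and the output of this simulated run are functions of the sample and that randomness.

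Condition on these, and suppose that the sample points are distinct. The vectors $Z_x$ remain independent. They also have mean zero. At unsampled points this holds because $\mathbb E\phi(U)=\mu$, and at sampled points because $\mathbb E[\phi(U)\mid Y]=\mu$. By Lemma 13, (9) holds for all simulated queries except with probability at most $Te^{-r^2/5}$. When it does, the real run equals the simulated run, by induction on the queries.

At an unsampled point, $f^*(x)$ has variance $V_k$ and is independent of the simulated output. So the simulated run has expected error at least $(1-n/N)V_k$. The real run therefore has expected error at least

$$(1-n/N)V_k-4n^2/N-4Te^{-r^2/5}.$$

Take $r^2=5\log(8T/\varepsilon)$ and $N\ge10n^2/\varepsilon$. Since $V_k\le1$, the bound is at least $V_k-\varepsilon$. Some fixed draw of the instance has at least this average error, and Step 2 bounds its Rademacher complexity. ■

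### B.3. Proof of Proposition 7

A law is allowed at $u$ in (1) exactly when it dominates $(1-\eta)\operatorname{law}(u+\xi)$ for some allowed $\xi$.

Let $G_+$ and $G_-$ be the laws of $b+\xi$ and $-b+\xi'$. Let $\nu$ be the maximum of these two measures, normalized to have mass one. The mass before normalization is at most $1+\eta/2$, so $\nu\ge(1-\eta/2)G_\pm$.

Hence $\nu$ is allowed at both $b$ and $-b$. The uniform law on the two pairs $(\pm b,\nu)$ shows that $V_2\ge b^2$. The two instances with $f^*\equiv\pm b$ and $P_x=\nu$ give identically distributed samples. So every estimator has expected error at least $b^2$ on one of them.

Now let $G_R$ be the law of $R+\xi$. Consider the three pairs

$$\Big(-b,\ \big(1-\tfrac\eta2\big)\nu+\tfrac\eta2G_R\Big),\qquad(b,\ \nu),\qquad(R,\ G_R).$$

The first is allowed because $(1-\eta/2)^2\ge1-\eta$. Give them probabilities proportional to $1$, $1-\eta/2$ and $\eta b/(2R)$. These three numbers sum to at most 2.

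The signed measure $\mathbb E[U\mathbf 1\{Y\in\cdot\}]$ is proportional to

$$-b\Big(\big(1-\tfrac\eta2\big)\nu+\tfrac\eta2G_R\Big)+b\big(1-\tfrac\eta2\big)\nu+\tfrac{\eta b}{2}G_R=0.$$

Thus $\mathbb E[U\mid Y]=0$, and $\operatorname{Var}(U)\ge R^2\Pr(U=R)\ge\eta bR/4$. ■

## Appendix C. Gross noise theory

Rescale so that $R=1$ and $\tau\le1$. Let $\zeta$ consist of $x$, the clean noise $\xi$, and an independent mark that has probability $\eta$. An unmarked point has label $f^*(x)+\xi$. We make no assumption on the label of a marked point.

Call a point *good* if it is unmarked and $|\xi|\le\tau$. By Definition 8,

$$\Pr(\text{good}\mid x)\ge1-\eta-\gamma/4=1/2+\gamma/4.\tag{10}$$

For $\mu\in M_k$, write $m=\mu_1$, $\Delta=f^*(x)-m$ and $t=|\Delta|\le2$. Expectations in C.1 and C.2 are conditional on $x$.

### C.1. Progress at a single point

We bound the linear and the quadratic part of the score separately. Define

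$$\Lambda=\begin{cases}\Delta\,\psi(\Delta+\xi)&\text{if the point is good},\\ \Delta\,\psi(\xi)&\text{if it is unmarked but not good},\\ -2t&\text{if it is marked}.\end{cases}$$

**Lemma 15** *We have $\Lambda\le\Delta\,\psi(y-m)$ and $|\Lambda|\le2t$, and $\Lambda$ is 5-Lipschitz in $\Delta$. Moreover,*

$$\mathbb E\Lambda\ge\frac{\gamma}{12}\,t\min\{t/\tau,1\}-27\eta^2\tau.$$

**Proof** The first two claims hold because $\psi$ is nondecreasing and bounded by 2. At a good point, the derivative of $\Lambda$ is $\psi(\Delta+\xi)+\Delta\psi'(\Delta+\xi)$. The second term vanishes unless $t\le3\tau$, so the derivative is at most 5 in absolute value. In the other cases it is at most 2.

Suppose that $t\le3\tau$. At a good point, $\psi$ has slope $1/\tau$ on $[\xi-\tau,\xi+\tau]$, so

$$\Delta\big(\psi(\Delta+\xi)-\psi(\xi)\big)\ge t\min\{t/\tau,1\}\ge t^2/(3\tau).$$

The term $\Delta\psi(\xi)$, taken over all unmarked points, contributes at least $-\eta t$ to the expectation. Marked points contribute $-2\eta t$. By (10),

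$$\mathbb E\Lambda\ge\frac{t^2}{6\tau}-3\eta t\ge\frac{t^2}{12\tau}-27\eta^2\tau.$$

Suppose instead that $t\ge3\tau$. Then $\Lambda=2t$ at good points, and $\Lambda\ge-2t$ elsewhere. So (10) gives $\mathbb E\Lambda\ge\gamma t$. ■

For $k=2$, recall that $v=\mu_2-m^2\in[0,1]$ and $s=\max\{\tau,\sqrt v\}\le1$. Let $g$ equal $-1$ on $[0,3]$, equal $1$ on $[4,\infty)$, and be linear in between. Define

$$\Gamma=\begin{cases}g(t/s)\,(t^2-v)&\text{if the point is good},\\-|t^2-v|&\text{otherwise}.\end{cases}$$

**Lemma 16** *We have $\Gamma\le\chi\,(t^2-v)$, and $\Gamma$ is $C$-Lipschitz in $(\Delta,v)$. Moreover,*

$$\frac4\gamma\,\mathbb E\Gamma\ge\begin{cases}2v-4t^2/\gamma&\text{if }t\le4s,\\2t^2-2v&\text{if }t\ge4s.\end{cases}$$

**Proof** The first claim needs checking only at good points, where $|y-m-\Delta|\le\tau\le s$.

- If $t\le s$, then $\chi=-1=g(t/s)$.
- If $s<t\le3s$, then $t^2-v\ge0$ and $\chi\ge-1=g(t/s)$.
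- If $t>3s$, then $t^2-v\ge0$ and $\chi=1\ge g(t/s)$.

The factor $g(t/s)$ varies only where $3s\le t\le4s$. There its partial derivatives in $t$ and $v$ are at most $2/s$ and $4/s^2$ in absolute value, while $|t^2-v|\le16s^2$. So $\Gamma$ is continuous and piecewise smooth, with partial derivatives bounded by an absolute constant.

If $t^2\le v$ or $t\ge4s$, then $\Gamma=|t^2-v|$ at good points. By (10), in these cases $\mathbb E\Gamma\ge\frac\gamma2|t^2-v|$. In the remaining case $t^2>v$, and $\Gamma\ge v-t^2$ at every point. These bounds imply the stated ones. ■

### C.2. Proof of Theorem 9

*The score (4).* Take $h=(24/\gamma)\Lambda$. Lemma 15 gives (H1), with $L=120/\gamma$ and $A=48/\gamma$. Since $t\le2$ and $\tau\le1$, we have $2t\min\{t/\tau,1\}\ge t^2$. So (H2) holds with $V=648\eta^2\tau/\gamma$, and Proposition 5 gives (7).

If $F$ is convex and $\hat f$ minimizes the Huber loss, first-order optimality gives

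$$\sum_i\psi(y_i-\hat f(x_i))\,(f^*(x_i)-\hat f(x_i))\le0.$$

Infinite labels can first be clipped to $[-3,3]$, which changes no score. Inequality (8) then applies to $\hat f$ with a nonpositive last term. This proves the claim about a single Huber fit.

*The score (5).* Here $A\le600/\gamma^2$. With $u=f^*(x)$, we have $(u^2-\mu_2)-2m(u-m)=t^2-v$. Hence

$$\langle\alpha(\mu,y),\phi(u)-\mu\rangle=\frac{288}{\gamma^2}\,s\,\Delta\psi(y-m)+\frac4\gamma\chi\,(t^2-v).$$

The product $s\Lambda$ has a large derivative in $v$ when $v$ is small. To remove it, set $\delta=\gamma^2/1152$ and $\tilde s=\max\{s,\delta t\}$, and take

$$h=\frac{288}{\gamma^2}\big(\tilde s\Lambda-2\delta t^2\big)+\frac4\gamma\Gamma.$$

Since $|\tilde s\Lambda-s\Lambda|\le2\delta t^2$, Lemmas 15 and 16 give (H1).

The derivative of $\tilde s\Lambda$ in $\Delta$ is at most 6 in absolute value. Its derivative in $v$ vanishes unless $\sqrt v\ge\delta t$, and is then at most $t/\sqrt v\le1/\delta$ in absolute value. The map $\mu\mapsto(\Delta,v)$ is $C$-Lipschitz. Thus $L\le C/\gamma^4$, independently of $\tau$.

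For (H2), put $\omega=7776\,\eta^2\tau/\gamma^2$. Using $\tilde s\Lambda\ge s\Lambda-2\delta t^2$ and Lemma 15,

$$\mathbb Eh\ge\frac{24}{\gamma}\,s\,t\min\{t/\tau,1\}-\omega s-t^2+\frac4\gamma\mathbb E\Gamma.$$

If $t\le4s$, then $s\min\{t/\tau,1\}\ge t/4$, so the first term is at least $6t^2/\gamma$. If $t\ge4s$, the first term is at least $96s^2\ge4v$. In both cases Lemma 16 yields

$$\mathbb Eh\ge t^2+2v-\omega s\ge t^2-\omega\tau-\omega^2/8.$$

The last step uses $s\le\tau+\sqrt v$. So (H2) holds with $V\le C\eta^2\tau^2/\gamma^4$, and Proposition 5 gives (6).

In both cases, $h$ does not depend on the marked labels, and (H1) holds whatever those labels are. This proves the claim about the adversary.

*The bounds on $V_k$.* Conditions (H1) and (H2) show that each score satisfies

$$\mathbb E_{Y\sim P}\langle\alpha(\mu,Y),\phi(u)-\mu\rangle\ge(u-\mu_1)^2-V$$

for all $(u,P)\in\mathcal C$, with its respective value of $V$. Average this over a law $\pi$ with $\mathbb E[\phi(U)\mid Y]=\mu$. The left side becomes zero, so $\operatorname{Var}(U)\le V$. ■

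### C.3. Proofs of the corollaries

**Proof of Corollary 10** By Theorem 9 and Proposition 7, it suffices to find a scale $\tau$, and a value $b\le\tau$ of order $\eta\tau$ that satisfies the hypothesis of Proposition 7. Put $\eta_0=\min\{\eta,\gamma/4\}$ and $q=\eta/2$. Both are of order $\eta$.

For Gaussian noise, $\tau=2\sigma/\sqrt\gamma$ is a scale, by symmetry and Chebyshev's inequality. The laws $N(\pm b,\sigma^2)$ are within total variation distance $b/\sigma$, so $b=q\sigma$ works.

For noise with mean zero, both quantities in Definition 8 are at most $\mathbb E[|\xi|\mathbf 1\{|\xi|>\tau\}]/\tau$. For the moment family this is at most $(\sigma/\tau)^p$. For the sub-Gaussian family it is at most $2e^{-\tau^2/\sigma^2}$ when $\tau\ge\sigma$. So we may take, respectively,

$$\tau=\sigma\eta_0^{-1/p}\qquad\text{and}\qquad\tau=\sigma\sqrt{\log(2/\eta_0)}.$$

For these two families, let $\xi$ equal $-b$ with probability $1-q$ and $b(1-q)/q$ with probability $q$. Let $\xi'=-\xi$. Both have mean zero. Each of $b+\xi$ and $-b+\xi'$ equals zero with probability $1-q$, so their total variation distance is at most $q$.

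With $b=\frac\sigma2q^{1-1/p}$, we have $\mathbb E|\xi|^p\le2b^pq^{1-p}\le\sigma^p$. With $b=\frac\sigma2q\sqrt{\log(1/q)}$, we have $\mathbb Ee^{\xi^2/\sigma^2}\le e^{b^2/\sigma^2}+q^{3/4}\le2$, because $q\le1/4$. ■

**Proof of Corollary 11** Take $T=n^2$ and rescale so that $R=1$.

In the first case $\operatorname{Rad}_n(F)\le n^{-1/2}$. The M step optimizes a quadratic function over a Euclidean ball in the span of the sample. This is a trust region subproblem (Moré and Sorensen, 1983), which can be solved to the required accuracy in polynomial time.

In the second case, replace the ensembles by the convex set of maps

$$x\mapsto(\langle\theta,x\rangle,\ x^\top\Theta x),\qquad\|\theta\|_1\le1,\quad\sum_{j,l}|\Theta_{jl}|\le1,\quad\Theta\succeq\theta\theta^\top.$$

These maps take values in $M_2$ and include $\phi\circ f^*$. The M step now maximizes a linear function over this set, which is a semidefinite program, and step (c) mixes in the maximizer. Lemma 12 and inequality (8) use no other property of ensembles.

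Each coordinate of these maps lies in the convex hull of at most $2d^2$ fixed functions bounded by 1. Its Rademacher complexity is therefore at most $C\sqrt{\log(2d)/n}$. Substituting this in the bound on $\mathbb ES$ in the proof of Proposition 5 completes the proof. ■
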